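\documentclass[12pt]{article}
\usepackage[letterpaper,margin=1in]{geometry}
\usepackage{amssymb,amsmath,amsthm,mathtools}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem{cor}{Corollary}
\newtheorem{defn}{Definition}
\newtheorem{rem}{Remark}

\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\Kinf}{\mathcal{K}}
\newcommand{\KL}{\mathrm{KL}}
\renewcommand{\epsilon}{\varepsilon}
\DeclarePairedDelimiter{\ceil}{\lceil}{\rceil}
\DeclarePairedDelimiter{\floor}{\lfloor}{\rfloor}

\begin{document}

\title{Channel noise only caps the information per pull\\ in multi-armed bandits}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study stochastic bandits in which each arm remembers its own rewards and reports to the decision maker through one use of a noisy memoryless channel per pull. We determine the optimal regret for $[0,1]$-valued rewards and every channel with finitely many inputs. The exact coefficient of $\log n$ is the classical one with each divergence truncated at a constant of the channel, so noise is asymptotically free on all sufficiently hard instances. We also find the minimax regret up to absolute constants. At signal-to-noise ratio $\gamma \leq 1$ it is $\sqrt{Kn} + (K/\gamma)\log(1+\gamma n/K)$, whereas encoders without memory are known to suffer $\sqrt{Kn/\gamma}$.
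\end{abstract}

\section{Introduction} \label{secIntro}

When a multi-armed bandit (MAB) algorithm runs on a wireless network, the device that chooses actions is often not the device that measures their outcomes. The measurements then reach the algorithm over a link that is both narrow and unreliable. This paper asks how much regret such a link must cost.

Two special cases have been studied, with opposite conclusions. Vial, Shakkottai, and Srikant \cite{vial} placed a \emph{follower} at each of $K$ arms and let it send one noiseless bit per pull to a \emph{leader}, who selects the arms. Their followers remember past rewards and send running averages in packets of growing length. Upper confidence bound (UCB) policies then lose nothing asymptotically. Mayekar, Scarlett, and Tan \cite{mayekar} considered a Gaussian channel and an encoder that forgets past rewards. They asked how the minimax regret depends on the signal-to-noise ratio $\gamma$, and how large $\gamma$ must be to recover the usual rate $\sqrt{Kn}$ at horizon $n$. In their model noise dilutes every sample: the regret is $\Omega(\sqrt{Kn/(\gamma \wedge 1)})$, so $\gamma$ must stay bounded away from zero. They avoid digital transmission because decoding errors can accumulate.

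To our knowledge, the problem with both noise and memory has remained open, for instance-dependent as well as minimax regret. We settle both versions. We keep the leader-follower arrangement of \cite{vial}, replace the noiseless bit by one use of a known channel $W$, and seek to minimize
\begin{equation} \label{eqRegret}
R_n(\nu) = \sum_{t=1}^n \E [ \mu^* - \mu_{A_t} ] .
\end{equation}
Here $\nu = (\nu_1,\ldots,\nu_K)$ lists the reward distributions, $\mu_k$ is the mean of $\nu_k$, $\mu^* = \max_k \mu_k$, and $A_t$ is the arm selected at time $t$.

\subsection{Our contributions}

Let $\Delta_k = \mu^* - \mu_k$, let $\Kinf$ be the usual minimal Kullback--Leibler divergence for bounded rewards (see Section \ref{secDiv}), and set
\begin{equation} \label{eqConstant}
C_c(\nu) = \sum_{k : \Delta_k > 0} \frac{\Delta_k}{\Kinf(\nu_k,\mu^*) \wedge c} , \qquad c \in (0,\infty] .
\end{equation}
When rewards are observed directly, the optimal regret is $(C_\infty(\nu)+o(1)) \log n$. Our main result (Theorem \ref{thmMain}) is that over $W$ it is
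\[
( C_{D_1}(\nu) + o(1) ) \log n , \qquad \text{where } D_1 = \max_{u,v} \KL(W_u \| W_v)
\]
and $W_u$ is the output law for input $u$. An arm whose divergence is below $D_1$ is therefore pulled no more often, to first order, than with a perfect link. The lower bound allows the leader to tell the followers everything it knows. The matching policy sends them only the arm choices. If the followers use nothing but their own rewards, we show that the best achievable cap is another explicit constant $D_0 \in [D_1/4,D_1]$ (Theorem \ref{thmOneWay}).

We also characterize the minimax regret for all $n \geq K$ and all $W$, up to constants that do not depend on the channel (Theorem \ref{thmMinimax}). It is $\sqrt{Kn}$ plus a term that is present even for deterministic rewards. For the Gaussian channel with antipodal inputs this gives
\[
\sqrt{Kn} + \frac{K}{\gamma} \log \Big( 1 + \frac{\gamma n}{K} \Big) .
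\]
This answers both questions of \cite{mayekar} for followers with memory. In particular, the rate $\sqrt{Kn}$ survives down to $\gamma$ of order $\sqrt{K/n}\log(n/K)$, and no further.

Our message policies rest on the idea of \cite{vial}: each packet is a fresh, upward-rounded summary of the \emph{entire} reward history, and packets grow longer and more precise. Over a noisy channel this has a further benefit, because one correct packet makes all earlier ones obsolete. The main new ingredient is on the leader's side. It believes the latest packet, but lets its evidence against an arm increase by no more than the reliability of that packet. This rule allows sampling and transmission to proceed in parallel, and it produces the minimum in \eqref{eqConstant}.

\subsection{Related work}

The asymptotic theory with direct observations is due to \cite{lai,burnetas,honda}. Noiseless rate-limited links are treated in \cite{vial,hanna,mitra,salgia,lau}, and noise on the link that carries the actions in \cite{karakas}. For noisy reward links, the closest results are \cite{mayekar} and the corrupt bandits of \cite{gajane}. The latter paper finds the optimal constant when Bernoulli rewards pass through the channel uncoded. Section \ref{secExamples} compares both with our bounds.

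A minimum of a source exponent and a channel exponent is familiar in information theory. Sreekumar and G\"und\"uz \cite{sreekumar} obtain one for the Stein exponent of two simple hypotheses, with a fixed sample size and an encoder that sees the whole sample in advance. Causal relaying of a bit \cite{jog,lingscarlett} and of a mean \cite{lingyang} has been studied for a fixed horizon. A bandit policy needs more, since its hypotheses are composite, the threshold $\mu^*$ is unknown, and its evidence must be valid at sample sizes chosen by the leader.

Our channel codes are classical. We use Forney's erasure decoder \cite{forney} and the confirmation phase of Yamamoto and Itoh \cite{yamamoto}. The constant $D_1$ is Burnashev's \cite{burnashev}, and $D_0$ arises in zero-rate coding with erasures \cite{telatar}. Other borrowed arguments are credited where they appear.

\section{Preliminaries}

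\subsection{Formal definition of the setting}

Let $K \geq 2$. An \emph{instance} $\nu$ consists of $K$ distributions on $[0,1]$ with $\mu^* < 1$. The rewards $X_{k,s} \sim \nu_k$ are independent. We write $\hat\nu_{k,s}$ and $\hat\mu_{k,s}$ for the empirical distribution and mean of $X_{k,1},\ldots,X_{k,s}$.

A \emph{channel} has a finite input alphabet $\U$ and output laws $\{W_u\}_{u \in \U}$, not all equal, with densities $w_u$ with respect to a common measure. Outputs may be discrete or continuous. At each time $t \in \N$:
\begin{itemize}
\item The leader uses $Y_1,\ldots,Y_{t-1}$ to choose and broadcast an arm $A_t$.
\item Follower $A_t$ sees the next reward of its arm and chooses an input $U_t \in \U$.
\item The leader receives $Y_t$, whose law given $U_t$, all rewards, and the past is $W_{U_t}$.
\end{itemize}
Let $T_k(t)$ count the pulls of arm $k$ up to time $t$, so that $R_n(\nu) = \sum_k \Delta_k \E T_k(n)$.

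We distinguish three nested classes of policies. In a \emph{one-way} policy, the $s$-th input of follower $k$ depends only on $X_{k,1},\ldots,X_{k,s}$, as in the policy proposed in \cite{vial}. In a \emph{broadcast} policy, $U_t$ may also depend on $A_1,\ldots,A_t$. In a \emph{two-way} policy, it may further depend on $Y_1,\ldots,Y_{t-1}$. All agents may share a random seed, although our policies do not use one. A policy is \emph{consistent} if $R_n(\nu) = o(n^a)$ for every instance $\nu$ and every $a > 0$.

\subsection{Divergences} \label{secDiv}

For a distribution $\xi$ on $[0,1]$ and $m \in [0,1)$, define
\begin{equation} \label{eqKinf}
\Kinf(\xi,m) = \sup_{\theta \in [0,1)} \int g_{m,\theta} \, d\xi , \qquad g_{m,\theta}(x) = \log \Big( 1 - \theta + \theta \frac{1-x}{1-m} \Big) .
\end{equation}
If $\xi$ has mean below $m$, this is the infimum of $\KL(\xi\|\xi')$ over $\xi'$ with mean above $m$ (Proposition \ref{propKnown}).

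\begin{prop} \label{propKinf}
The function $\Kinf(\xi,\cdot)$ is continuous, nondecreasing, and zero at $0$. If $\xi'$ stochastically dominates $\xi$, then $\Kinf(\xi',m) \leq \Kinf(\xi,m)$. If $m \leq \mu_k$, then $\E \exp( s \Kinf(\hat\nu_{k,s},m) ) \leq s+1$.
\end{prop}
\begin{proof}
These facts are standard. Appendix \ref{appProps} gives a short proof.
\end{proof}

The channel enters our results through three quantities, each valued in $(0,\infty]$:
\begin{gather*}
D_1 = \max_{u,v} \KL(W_u\|W_v) , \qquad D_0 = \max_P \sum_{u,v} P(u) P(v) \KL(W_u\|W_v) , \\
\psi(\lambda) = \max_{u,v} \Big( - \log \int w_u^{1-\lambda} w_v^{\lambda} \Big) , \qquad \lambda \in (0,1/2] .
\end{gather*}
Here $P$ ranges over distributions on $\U$, and $0 \cdot \infty = 0$. Taking $P$ uniform on a maximizing pair shows $D_1/4 \leq D_0 \leq D_1$.

\subsection{Packet codes}

\begin{defn}
An $(M,\ell,\epsilon,\delta)$-code conveys one of $M$ messages in $\ell$ channel uses. Its decoder returns a message or declares an erasure. Whichever message is sent, the packet is \emph{erased} with probability at most $\epsilon$ and is \emph{wrong} (decoded as another message) with probability at most $\delta$. The code is one-way if its inputs depend only on the message, and two-way if they may also depend on earlier outputs of the same packet.
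\end{defn}

\begin{prop} \label{propCodes}
Let $D = D_0$ for one-way codes and $D = D_1$ for two-way codes. Given $M \geq 2$, $\epsilon > 0$, and $E \in (0,D)$, an $(M,\ell,\epsilon,e^{-E\ell}/4)$-code exists for every sufficiently large $\ell$.
\end{prop}
\begin{proof}
See Appendix \ref{appProps}.
\end{proof}

\section{Algorithm} \label{secAlg}

We define a one-way policy and a two-way policy together. They differ only in their codes, and $D$ denotes the corresponding constant in Proposition \ref{propCodes}. Neither needs the horizon.

\subsection{Message policy}

Each follower repeatedly describes its empirical distribution. At precision $r \in \N$, a distribution with quantile function $F^{-1}$ is replaced by
\begin{equation} \label{eqRound}
\frac{1}{r} \sum_{i=1}^r \delta_{ \ceil{ r F^{-1}(i/r) } / r } ,
\end{equation}
where $\delta_x$ is the point mass at $x$. There are at most $M_r = (r+1)^r$ possible results. The quantile function of \eqref{eqRound} lies above $F^{-1}$ and within $2/r$ of it in $L^1$. Hence rounding can only decrease $\Kinf(\cdot,m)$, and it changes the integral of a $1$-Lipschitz function by at most $2/r$.

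Fix a sequence $0 < E_1 < E_2 < \cdots$ converging to $D$. By Proposition \ref{propCodes}, there are integers $L_1 < L_2 < \cdots$ such that an $(M_r,\ell,1/(4r),e^{-E_r\ell}/4)$-code exists whenever $\ell \geq L_r$. For packet $j \in \N$, put
\[
\ell_j = L_1 + j , \quad r_j = \max \{ r : L_r \leq \ell_j \} , \quad b_j = E_{r_j} \ell_j , \quad \tau_j = \sum_{i \leq j} \ell_i , \quad \eta_j = \tau_{j-1} + 1 ,
\]
with $\tau_0 = 0$. Packet $j$ of follower $k$ occupies pulls $\eta_j,\ldots,\tau_j$ of arm $k$. It carries $\hat\nu_{k,\eta_j}$ rounded at precision $r_j$. It is erased with probability at most $1/(4r_j)$ and wrong with probability at most $e^{-b_j}/4$. Note that $r_j \to \infty$ and $\tau_j \sim j^2/2$.

\subsection{Arm policy}

After $j$ packets from follower $k$, the leader holds a function $V_{k,j} : [0,1) \to [0,\infty)$. The value $V_{k,j}(m)$ is its evidence against the hypothesis $\mu_k \geq m$. It starts from $V_{k,0} = 0$ and updates by
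\begin{equation} \label{eqUpdate}
V_{k,j}(m) = \begin{cases} V_{k,j-1}(m) , & \text{if packet $j$ is erased} , \\ \min \{ \eta_j \Kinf(\tilde\nu_{k,j},m) , \ V_{k,j-1}(m) + b_j \} , & \text{if it is decoded as } \tilde\nu_{k,j} . \end{cases}
\end{equation}
Let $f(t) = 1 + t (\log t)^2$ and $h_j = \log ( 2 (\tau_j+1)(j+1)(j+2) )$. If arm $k$ has completed $j$ packets before time $t$, its index is
\begin{equation} \label{eqIndex}
\sup \{ m \in [0,1) : V_{k,j}(m) \leq \log f(t) + h_j \} .
\end{equation}
The leader selects an arm of largest index. By Proposition \ref{propKinf}, $V_{k,j}$ is continuous, nondecreasing, and zero at $0$. The index is therefore at least $\mu^*$ if and only if $V_{k,j}(\mu^*) \leq \log f(t) + h_j$.

\begin{rem}
The second term of the minimum in \eqref{eqUpdate} is the key to the exact constant. Informally, a leader that relied on one packet would need that packet to fail with probability about $1/n$. It would wait $\log(n)/\Kinf$ pulls for the evidence to exist and another $\log(n)/D$ pulls for it to arrive. Under \eqref{eqUpdate}, many short packets accumulate reliability while the samples are still being collected, and the sum of the two delays becomes their maximum.
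\end{rem}

\section{Results}

In the policies above, a follower's inputs depend only on its own rewards and the outputs of its own transmissions. We may thus generate every arm's infinite sequence of packets in advance, so that $V_{k,j}$ is defined for all $j$ regardless of the leader's choices.

\subsection{Asymptotic bounds for general channels}

We first show that the leader's evidence against a true hypothesis obeys the follower's bound from Proposition \ref{propKinf}, up to a factor of two.

\begin{lem} \label{lemValid}
If $m \leq \mu_k$, then $\E e^{V_{k,j}(m)} \leq 2(\tau_j+1)$ for all $j \geq 0$.
\end{lem}
\begin{proof}
Bound the minimum in \eqref{eqUpdate} by its first term if packet $j$ is correct, and by its second term if the packet is wrong. Since rounding cannot increase $\Kinf$,
\[
e^{V_{k,j}(m)} \leq e^{\eta_j \Kinf(\hat\nu_{k,\eta_j},m)} + e^{V_{k,j-1}(m)} \big( 1(\text{erased}) + e^{b_j} 1(\text{wrong}) \big) .
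\]
Given the rewards and the earlier packets, the last factor has mean at most $1/4+1/4$. Proposition \ref{propKinf} then gives $\E e^{V_{k,j}(m)} \leq \tau_j + 1 + \frac12 \E e^{V_{k,j-1}(m)}$, and the claim follows by induction.
\end{proof}

Against a false hypothesis, the evidence grows at the slower of the source and channel rates.

\begin{lem} \label{lemGrowth}
Let $\mu_k < m < 1$ and $0 < \rho < \Kinf(\nu_k,m) \wedge D$. There are $C,c > 0$ such that $\P( V_{k,j}(m) < \rho \tau_j ) \leq C e^{-cj}$ for all $j$.
\end{lem}
\begin{proof}[Proof sketch]
Unrolling \eqref{eqUpdate} writes $V_{k,j}(m)$ as a minimum over $i$ of the claim made by packet $i$ plus the reliabilities of the later unerased packets. Typically this sum is close to $\tau_i \Kinf(\nu_k,m) + (\tau_j - \tau_i) D$. Appendix \ref{appUpper} has the details.
\end{proof}

The two lemmas yield the regret upper bound.

\begin{lem} \label{lemUpper}
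The policies of Section \ref{secAlg} satisfy $\limsup_n R_n(\nu)/\log n \leq C_D(\nu)$ for every instance. Moreover, a broadcast policy satisfies this bound with $D = D_1$.
\end{lem}
\begin{proof}[Proof sketch]
By Lemma \ref{lemValid}, an optimal arm rarely has index below $\mu^*$. By Lemma \ref{lemGrowth}, the index of a suboptimal arm drops below $\mu^*$ after about $\log(n)/(\Kinf \wedge D)$ pulls. In the broadcast version, the leader supplies the feedback that the two-way code needs through the timing of its pulls, and fills the gaps with its most frequently selected arm. See Appendix \ref{appUpper}.
\end{proof}

The following lower bound matches it.

\begin{lem} \label{lemLower}
For every consistent two-way policy, every instance, and every suboptimal arm $k$,
\[
\liminf_{n \to \infty} \frac{\E T_k(n)}{\log n} \geq \frac{1}{\Kinf(\nu_k,\mu^*) \wedge D_1} .
\]
\end{lem}
\begin{proof}
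See Appendix \ref{appLower}.
\end{proof}

Lemmas \ref{lemUpper} and \ref{lemLower} together prove our main theorem.

\begin{thm}[Main result] \label{thmMain}
Fix any channel. Every consistent two-way policy satisfies $\liminf_n R_n(\nu)/\log n \geq C_{D_1}(\nu)$ on every instance. There is a broadcast policy such that, on every instance,
\[
\lim_{n \to \infty} \frac{R_n(\nu)}{\log n} = \sum_{k : \Delta_k > 0} \frac{\Delta_k}{\Kinf(\nu_k,\mu^*) \wedge D_1} .
\]
\end{thm}

The smaller cap of our one-way policy cannot be raised.

\begin{thm} \label{thmOneWay}
Let $c \in (0,\infty]$. A one-way policy with $\limsup_n R_n(\nu)/\log n \leq C_c(\nu)$ on every instance exists if and only if $c \leq D_0$.
\end{thm}
\begin{proof}[Proof sketch]
Lemma \ref{lemUpper} covers $c \leq D_0$. Conversely, a one-way follower does not know $\mu^*$, so its input sequences must separate many reward levels at once. Among sufficiently many sequences, some correctly ordered pair has average divergence at most $D_0+\epsilon$. Appendix \ref{appOneWay} turns this into a regret bound.
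\end{proof}

\begin{rem}
Theorem \ref{thmOneWay} identifies the best cap that holds for all instances. It does not exclude a one-way policy that beats $C_{D_0}$ on selected instances. When $\Kinf(\nu_k,\mu^*) \leq D_0$ for all suboptimal $k$, our one-way policy attains $C_\infty(\nu)$ and is optimal in every class.
\end{rem}

\subsection{Finite-horizon bounds for general channels}

The results above do not quantify the $o(\log n)$ terms. We next give a characterization that is uniform in the horizon, the number of arms, and the channel. Define
\[
\Psi(n,K) = n \wedge \inf_{0 < \lambda \leq 1/2} \Big( \frac{K}{\psi(\lambda)} + n e^{-1/\lambda} \Big) .
\]
Roughly, $1/\psi(\lambda)$ channel uses are needed to confirm a report with false confirmation probability $e^{-1/\lambda}$. (Tying the order $\lambda$ to the error level in this way is known from binary hypothesis testing \cite{pensia}.) Thus $\Psi$ balances the cost of hearing once from every arm against the risk of mishearing the best one.

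\begin{thm} \label{thmMinimax}
There are absolute constants $c_1,c_2 > 0$ such that, for every channel and all $n \geq K \geq 2$,
\[
c_1 \big( \sqrt{Kn} + \Psi(n,K) \big) \leq \inf_{\text{two-way}} \sup_\nu R_n(\nu) \leq \inf_{\text{one-way}} \sup_\nu R_n(\nu) \leq c_2 \big( \sqrt{Kn} + \Psi(n,K) \big) .
\]
\end{thm}
\begin{proof}[Proof sketch]
The upper bound uses a separate policy, which knows $n$. Its $j$-th packet carries the running mean rounded up to $j$ bits, and packet lengths double from an initial value of order $1 + 1/\psi(\lambda)$. With probability at least $1-e^{-1/\lambda}$, no packet of the best arm is ever wrong. A failed packet from any other arm is superseded by the next one, so its cost is small. The lower bound is a change of measure between instances with deterministic rewards. See Appendix \ref{appMinimax}.
\end{proof}

Our upper bounds also apply to a single encoder that sees and remembers the rewards of all arms. The lower bounds use the fact that each follower sees only its own arm.

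\section{Examples} \label{secExamples}

The \emph{binary symmetric channel} flips its input with probability $p \in (0,1/2)$. It has $D_1 = (1-2p)\log\frac{1-p}{p}$ and $D_0 = D_1/2$, and we set $\gamma = (1-2p)^2$. The \emph{Gaussian channel} adds standard normal noise to an input in $\{\pm\sqrt{\gamma}\}$. It has $D_1 = 2\gamma$ and $D_0 = \gamma$.

\begin{cor} \label{corExamples}
For both channels and all $n \geq K \geq 2$, the minimax regret is within absolute constant factors of $\sqrt{Kn} + (K/\gamma) \log ( 1 + \gamma n / K )$.
\end{cor}
\begin{proof}
See Appendix \ref{appMinimax}.
\end{proof}

As $n/K \to \infty$, this expression is $O(\sqrt{Kn})$ exactly when $\gamma = \Omega( \sqrt{K/n} \log(n/K) )$. Our Gaussian inputs meet the power constraint of \cite{mayekar}, and the lower bound in that paper uses bounded rewards, so the improvement is due to memory alone. For example, with $K$ fixed and $\gamma = n^{-1/3}$, memory reduces the regret from $\Omega(n^{2/3})$ to $O(n^{1/2})$.

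For Bernoulli rewards sent uncoded over the binary symmetric channel, the optimal constant has denominators $\KL( \mathrm{Ber}(p+(1-2p)\mu_k) \| \mathrm{Ber}(p+(1-2p)\mu^*) )$ \cite{gajane}. These are strictly below both $\Kinf(\nu_k,\mu^*)$ and $D_1$, so Theorem \ref{thmMain} improves on that constant whenever some arm is suboptimal. In fact, \eqref{eqKinf} gives $\Kinf(\nu_k,\mu^*) \leq -\log(1-\mu^*)$, so noise is asymptotically free whenever $\mu^* \leq 1 - e^{-D_1}$. A link that flips one bit in ten costs nothing, to first order, on any instance with $\mu^* \leq 0.82$. On an erasure channel, $D_0 = \infty$ and there is no first-order cost on any instance.

\newpage \appendix

\section{Proofs of Lemmas \ref{lemGrowth} and \ref{lemUpper}} \label{appUpper}

\paragraph{Lemma \ref{lemGrowth}.}
Choose $\rho'$ with $\rho < \rho' < \Kinf(\nu_k,m) \wedge D$, and then $\epsilon \in (0,1)$ with $\rho'(1-\epsilon^2-2\epsilon) > \rho$. It suffices to treat large $j$. Let $i_0 = \ceil{\epsilon j}$ and $J = \{i_0,\ldots,j\}$. For large $j$ we have $b_i \geq \rho' \ell_i$ for all $i \in J$. Consider three events:
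\begin{enumerate}
\item[(a)] no packet in $J$ is wrong;
\item[(b)] for each $i \in J$, the message $\bar\nu_i$ sent in packet $i$ satisfies $\Kinf(\bar\nu_i,m) \geq \rho'$;
\item[(c)] at most $\epsilon j$ packets in $J$ are erased.
\end{enumerate}
Each fails with probability exponentially small in $j$. For (a), this probability is at most $j e^{-E_1 \epsilon j}$.

For (b), pick $\theta < 1$ and $\kappa > 0$ with $\int g_{m,\theta} \, d\nu_k \geq \rho' + 2\kappa$. The function $g_{m,\theta}$ is bounded and Lipschitz. For large $j$, rounding at precision $r_i \geq r_{i_0}$ therefore changes its integral by at most $\kappa$. So (b) fails only if $\int g_{m,\theta} \, d\hat\nu_{k,\eta_i} < \rho' + \kappa$ for some $i \in J$. Since $\eta_i \geq \epsilon j$, Hoeffding's inequality and a union bound apply.

For (c), each packet in $J$ is erased with probability at most $1/(4r_{i_0})$ given the rewards and earlier packets. A union bound over subsets of $J$ bounds the failure probability by $2^j (4r_{i_0})^{-\epsilon j}$. This is at most $e^{-j}$ for large $j$, because $r_{i_0} \to \infty$.

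Now suppose that (a)--(c) hold. Let $I$ be the set of unerased packets among the first $j$. Put $c_0 = 0$ and $c_i = \eta_i \Kinf(\tilde\nu_{k,i},m) \geq 0$ for $i \in I$. Induction on \eqref{eqUpdate} gives
\begin{equation} \label{eqUnroll}
V_{k,j}(m) = \min_{i \in I \cup \{0\}} \Big( c_i + \sum_{i' \in I ,\, i' > i} b_{i'} \Big) .
\end{equation}
Let $\sigma = \sum_{i \in I \cap J} \ell_i$. A term of \eqref{eqUnroll} with $i < i_0$ is at least $\rho'\sigma$. A term with $i \in J$ has $c_i \geq \rho' \tau_{i-1}$ by (a) and (b), so it is at least $\rho'(\sigma - \ell_j)$. Finally, (c) implies
\[
\sigma - \ell_j \geq \tau_j - \tau_{i_0} - (\epsilon j + 1) \ell_j = ( 1 - \epsilon^2 - 2\epsilon - o(1) ) \tau_j .
\]
Hence $V_{k,j}(m) \geq \rho \tau_j$ for large $j$. \qed

\paragraph{Lemma \ref{lemUpper}, first claim.}
Let arm $1$ be optimal and let arm $k$ be suboptimal. Define
\[
\mathcal{B}_t = \{ V_{1,j}(\mu^*) > \log f(t) + h_j \text{ for some } j \geq 0 \} .
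\]
Lemma \ref{lemValid} and Markov's inequality give
\[
\P(\mathcal{B}_t) \leq \sum_{j \geq 0} \frac{1}{f(t)(j+1)(j+2)} = \frac{1}{f(t)} ,
\]
which is summable in $t$. Outside $\mathcal{B}_t$, the arm selected at time $t$ has index at least $\mu^*$. Arm $k$ is pulled at most $\ell_{j+1}$ times while it has completed exactly $j$ packets. Therefore
\begin{equation} \label{eqPulls}
\E T_k(n) \leq \sum_{t \geq 1} \P(\mathcal{B}_t) + \sum_{j \geq 0} \ell_{j+1} \P \big( V_{k,j}(\mu^*) \leq \log f(n) + h_j \big) .
\end{equation}
Fix $0 < \rho < \Kinf(\nu_k,\mu^*) \wedge D$, and let $j_n$ be the largest $j$ with $\rho\tau_j \leq \log f(n) + h_j$. By Lemma \ref{lemGrowth}, the terms with $j > j_n$ total at most $\sum_j \ell_{j+1} C e^{-cj} < \infty$. The other terms total at most $\tau_{j_n+1}$. Since $h_j = o(\tau_j)$ and $\tau_{j+1} \sim \tau_j$, we have $\tau_{j_n+1} \leq (1+o(1)) \log(n)/\rho$. Let $\rho$ increase to $\Kinf(\nu_k,\mu^*) \wedge D$ and sum over $k$. \qed

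\paragraph{Lemma \ref{lemUpper}, broadcast policy.}
Each follower now runs two \emph{streams}: a copy of the one-way message policy and a copy of the two-way message policy. Each pull serves at most one stream, and the assignment is determined before the reward is seen. We may thus regard each stream as having its own i.i.d.\ rewards, and Lemmas \ref{lemValid} and \ref{lemGrowth} apply to each.

Divide time into frames of three steps. In frame $t$, the index of an arm is the smaller of the indices \eqref{eqIndex} of its two streams, evaluated at $t$. The leader \emph{selects} an arm $a_t$ of largest index. Let $F_t$ be an arm selected most often in the earlier frames.
\begin{itemize}
\item If $a_t = F_t$, the leader broadcasts $(F_t,F_t,F_t)$. The third pull advances the one-way stream of $a_t$.
\item Otherwise it broadcasts $(F_t,a_t,F_t)$ or $(F_t,F_t,a_t)$. The pull of $a_t$ advances its two-way stream, and the choice between the patterns tells follower $a_t$ one bit.
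\end{itemize}
All other rewards and outputs are ignored. A follower can tell the role of each pull from the broadcasts so far. The two-way codes of Appendix \ref{appProps} need only one tentative decision to be fed back, and they reserve one idle channel use for each of its bits. Hence this is a broadcast policy.

Redefine $\mathcal{B}_t$ to cover both streams of arm $1$. Then $\P(\mathcal{B}_t) \leq 2/f(t)$, and $\mathcal{B}_t$ decreases in $t$. Let $k$ be suboptimal. The argument for \eqref{eqPulls} bounds the expected number of steps of its two-way stream by $(1+o(1)) \log(n) / (\Kinf(\nu_k,\mu^*) \wedge D_1)$. Every other pull of $k$ lies in a frame with $F_t = k$. It remains to show that $\sum_t \P(F_t = k) < \infty$.

Let $t$ be large and suppose $F_t = k$. Then $k$ has been selected $N \geq (t-1)/K$ times, most recently in a frame $t'$ with $N \leq t' < t$. Before frame $t'$, one of its streams had made at least $(N-1)/2$ steps. That stream had completed $j \geq c'\sqrt{t}$ packets, for a constant $c' > 0$. Outside $\mathcal{B}_{\ceil{(t-1)/K}}$, its index in frame $t'$ was at least $\mu^*$. With $\rho = (\Kinf(\nu_k,\mu^*) \wedge D_0)/2$, this gives
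\[
V_{k,j}(\mu^*) \leq \log f(t) + h_j < \rho \tau_j .
\]
By Lemma \ref{lemGrowth},
\[
\P(F_t = k) \leq \frac{2}{f(\ceil{(t-1)/K})} + 2 \sum_{j \geq c'\sqrt{t}} C e^{-cj} ,
\]
which is summable in $t$. \qed

\section{Proof of Lemma \ref{lemLower}} \label{appLower}

All of our lower bounds use the following coupling. Let $\nu$ and $\nu'$ differ only in arm $k$. Let $\omega$ consist of the seed, all rewards under $\nu$, and an independent reward sequence drawn from $\nu'_k$. Follower $k$ reads its $\nu_k$-sequence under $\P$ and its $\nu'_k$-sequence under $\P'$. The law of $\omega$ is the same in both cases.

Given $\omega$ and $Y_1,\ldots,Y_{t-1}$, a two-way policy determines $A_t$, the input $U_t$ used under $\P$, and the input $U_t'$ used under $\P'$. The two inputs agree unless $A_t = k$. If the $s$-th pull of $k$ occurs at time $t$, set
\[
Z_s = \log \frac{w_{U_t}(Y_t)}{w_{U'_t}(Y_t)} , \qquad d_s = \KL( W_{U_t} \| W_{U'_t} ) , \qquad S(N) = \sum_{s \leq N} d_s .
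\]
Comparing the conditional densities of the outputs given $\omega$ shows that, for every event $G$ determined by $(\omega,Y_1,\ldots,Y_n)$,
\begin{equation} \label{eqChange}
\P'(G) \geq \E \Big[ 1(G) \exp \Big( - \sum_{s \leq T_k(n)} Z_s \Big) \Big] .
\end{equation}
The next step adapts the argument of \cite{lai}.

\begin{prop} \label{propChange}
Suppose $D_1 < \infty$, the policy is consistent, and $k$ is the unique optimal arm of $\nu'$. For any $C > 0$ and $\epsilon \in (0,1)$,
\[
\P \big( T_k(n) \leq C \log n , \ S(T_k(n)) \leq (1-\epsilon) \log n \big) \to 0 .
\]
\end{prop}
\begin{proof}
Call the event $G_n$. To realize $\P$, draw an i.i.d.\ sequence from $W_u$ for each pair $(u,v)$, and output its next unused element whenever $A_t = k$ and $(U_t,U'_t) = (u,v)$. Then $\sum_{s \leq T_k(n)} (Z_s - d_s)$ is a sum of $|\U|^2$ random walks with centered integrable steps. On $G_n$, each has taken at most $C \log n$ steps. By the strong law, the maximum of each walk over that range is $o(\log n)$ almost surely. Hence $\P(G_n \setminus G'_n) \to 0$, where
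\[
G'_n = G_n \cap \Big\{ \sum_{s \leq T_k(n)} Z_s \leq (1-\epsilon/2) \log n \Big\} .
\]
By \eqref{eqChange}, Markov's inequality, and consistency on $\nu'$,
\[
\P(G'_n) \leq n^{1-\epsilon/2} \, \P'( T_k(n) \leq C \log n ) \leq n^{1-\epsilon/2} \, \frac{\E'[ n - T_k(n) ]}{n - C \log n} \to 0 . \qedhere
\]
\end{proof}

To prove Lemma \ref{lemLower}, note that a learner who sees the rewards can simulate the followers, the channel, and the leader. Proposition \ref{propKnown}(b) therefore gives $\liminf_n \E T_k(n)/\log n \geq 1/\Kinf(\nu_k,\mu^*)$. If $D_1 < \infty$, choose $\nu'_k$ with mean in $(\mu^*,1)$. Since $S(N) \leq D_1 N$, Proposition \ref{propChange} yields $\P( T_k(n) \leq (1-\epsilon) \log(n)/D_1 ) \to 0$ for every $\epsilon \in (0,1)$. So the limit inferior is also at least $1/D_1$. \qed

\section{Proof of Theorem \ref{thmOneWay}} \label{appOneWay}

We need a form of Berlekamp's halving argument \cite{sgb}.

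\begin{prop} \label{propHalving}
Suppose $D_1 < \infty$, and let $u_1,\ldots,u_{2^H}$ be $\U$-valued random variables on a common space. Then for some $i < j$,
\[
\E \, \KL( W_{u_i} \| W_{u_j} ) \leq D_0 + 2 D_1 \sqrt{|\U|/H} .
\]
\end{prop}
\begin{proof}
Let $\phi_i \in \R^{\U}$ be the indicator vector of $u_i$. For random vectors, write $\|\phi\|^2 = \E |\phi|_2^2$ and
\[
B(\phi,\phi') = \E \sum_{u,v} \phi(u) \phi'(v) \KL(W_u\|W_v) .
\]
Choose an index uniformly, and average the $\phi_i$ over the successively smaller dyadic blocks containing it. This gives an $H$-step Hilbert-space martingale of norm at most $1$, so some increment has mean square at most $1/H$. Thus some block has lower-half and upper-half averages $\phi$ and $\phi'$ with $\|\phi-\phi'\| \leq 2/\sqrt{H}$.

Since $\phi$ is always a probability vector, $B(\phi,\phi) \leq D_0$ and
\[
B(\phi,\phi') - B(\phi,\phi) \leq D_1 \E |\phi'-\phi|_1 \leq 2 D_1 \sqrt{|\U|/H} .
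\]
Finally, $B(\phi,\phi')$ is an average of terms $B(\phi_i,\phi_j)$ with $i < j$.
\end{proof}

Only the converse in Theorem \ref{thmOneWay} remains. We may assume $D_0 < \infty$, so that $D_1 < \infty$. We may also assume $c < \infty$, since $C_c$ is nonincreasing in $c$. Suppose a one-way policy attains $C_c$ on every instance. It is then consistent. Fix $\epsilon \in (0,1/2)$, and choose $H$ with $2D_1\sqrt{|\U|/H} \leq \epsilon$.

For $1 \leq i \leq 2^H$, put $z_i = 1 - e^{-2ci}$ and $m_i = 1 - e^{-c(2i+1)}$. Given $i < j$, let $\nu$ have constant reward $z_i$ at arm $1$ and constant reward $m_i$ at the other arms. Let $\nu'$ replace $z_i$ by $z_j > m_i$. As $\Kinf(\delta_{z_i},m_i) = c$, we have $\E T_1(n) \leq (1+o(1)) \log(n)/c$ under $\nu$.

Let $u_{i,s}$ be the $s$-th input of follower $1$ when all its rewards equal $z_i$. Because the policy is one-way, $u_{i,s}$ depends only on the seed, and $d_s = \KL(W_{u_{i,s}}\|W_{u_{j,s}})$. For real $x,y > 0$, define
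\[
\tilde S(y) = S(\ceil{y}) + \epsilon y , \qquad N(x) = \int_0^\infty 1( \tilde S(y) \leq x ) \, dy \leq x/\epsilon .
\]
Take $n = \ceil{e^{x/(1-\epsilon)}}$. If $T_1(n) < N(x)$, then $S(T_1(n)) + \epsilon T_1(n) \leq x$. By Proposition \ref{propChange}, this has vanishing probability as $x \to \infty$. So $\E N(x) \leq \E T_1(n) + o(x)$. There are finitely many pairs $i<j$, so there is one $\alpha > 0$ such that, for all of them,
\begin{equation} \label{eqNx}
\E N(x) \leq \frac{x}{(1-2\epsilon)c} \qquad \text{for all } x \geq \alpha .
\end{equation}

We now average over scales. Let $\beta > \alpha$ and $\Lambda = \log(\beta/\alpha)$. By Fubini's theorem,
\begin{equation} \label{eqFubini}
\int_\alpha^\beta \frac{N(x)}{x^2} \, dx = \int_0^\infty \Big( \frac{1}{\tilde S(y) \vee \alpha} - \frac{1}{\beta} \Big)_+ dy \geq \int_\alpha^\beta \frac{dy}{\tilde S(y) + \alpha} - 1 .
\end{equation}
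Independently of the seed, draw $y$ with density $1/(\Lambda y)$ on $[\alpha,\beta]$, and then draw $s$ uniformly from $\{1,\ldots,\ceil{y}\}$. Proposition \ref{propHalving}, applied to the variables $u_{i,s}$, gives a pair $i<j$ with $\E d_s \leq D_0 + \epsilon$. Since $S(\ceil{y})/y \leq S(\ceil{y})/\ceil{y} + D_1/y$ and $\E[1/y] \leq 1/(\alpha\Lambda)$, this pair satisfies
\[
\E \frac{\tilde S(y) + \alpha}{y} \leq D_0 + 2\epsilon + \frac{\alpha + D_1}{\alpha\Lambda} .
\]
Take expectations in \eqref{eqFubini} and divide by $\Lambda$. Using \eqref{eqNx} on the left and Jensen's inequality on the right,
\[
\frac{1}{(1-2\epsilon)c} \geq \Big( D_0 + 2\epsilon + \frac{\alpha + D_1}{\alpha\Lambda} \Big)^{-1} - \frac{1}{\Lambda} .
\]
Letting $\beta \to \infty$ and then $\epsilon \to 0$ proves $c \leq D_0$. \qed

\section{Proofs of Theorem \ref{thmMinimax} and Corollary \ref{corExamples}} \label{appMinimax}

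\paragraph{Upper bound: the codes.}
Fix $\lambda \in (0,1/2]$ and a pair $(u,v)$ attaining $\psi(\lambda)$. Put $\bar\psi = \psi(\lambda) \wedge 1$ and $L = \ceil{64/\bar\psi}$. In this proof the packet lengths are $\ell_j = 2^{j-1} L \geq 64 j/\bar\psi$, and $\tau_j$ and $\eta_j$ are defined from them as before.

Draw $2^j$ words independently and uniformly from $\{u,v\}^{\ell_j}$. By Hoeffding's inequality, a given ordered pair of words shows $(u,v)$ in fewer than $\ell_j/8$ positions with probability at most $e^{-\ell_j/32} \leq e^{-2j}$. Since $4^j e^{-2j} < 1$, we can fix a codebook with no such pair. Its output densities satisfy
\[
\int q_i^{1-\lambda} q_{i'}^{\lambda} \leq e^{-\bar\psi \ell_j/8} \leq e^{-8j} \qquad \text{for } i \neq i' ,
\]
because every other position contributes a factor of at most $1$.

Use the threshold decoder of Appendix \ref{appProps} with $\Theta = e^{2j/\lambda}$. If $i$ is sent, Markov's inequality bounds the probability of $q_i \leq \Theta q_{i'}$ by $\Theta^\lambda e^{-8j} = e^{-6j}$. Together with \eqref{eqWrong}, this gives
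\begin{equation} \label{eqMinimaxCode}
\P( \text{packet $j$ is not correct} ) \leq e^{-5j} , \qquad \sum_{j \geq 1} \P( \text{packet $j$ is wrong} ) \leq \sum_{j \geq 1} 2^j e^{-2j/\lambda} \leq e^{-1/\lambda} .
\end{equation}

\paragraph{Upper bound: the policy and its regret.}
Packet $j$ of follower $k$ carries the smallest element of $\{2^{-j}, 2 \cdot 2^{-j}, \ldots, 1\}$ that is at least $\hat\mu_{k,\eta_j}$. Let $a = \sqrt{n/K}$. After $j$ packets, the index of an arm is the decoded value of packet $j$ plus $a/\eta_j$. The index is $\infty$ if $j = 0$ or packet $j$ was erased. The leader selects an arm of largest index. A bonus inversely proportional to the sample size appears in \cite{simchi}, and the regret decomposition below follows the analysis of \texttt{MOSS} \cite{audibert,lattimore}.

Let arm $1$ be optimal and set $\zeta = \sup_{s \geq 1} ( \mu^* - \hat\mu_{1,s} - a/s )_+$. Proposition \ref{propKnown}(d) gives $\P(\zeta > z) \leq e^{-8az}$, so $\E\zeta \leq 1/(8a)$. If no packet of arm $1$ is wrong, its index is always at least $\mu^* - \zeta$, since the quantizer rounds up. An arm with $\Delta_k > 2\zeta$ is then pulled at most
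\[
N_k = \sum_{j \geq 0} \ell_{j+1} \, 1( \text{the index of $k$ after $j$ packets exceeds } \mu_k + \Delta_k/2 )
\]
times. Arms with $\Delta_k \leq 2\zeta \vee (8/a)$ cost at most $n(2\zeta + 8/a)$ in total. By \eqref{eqMinimaxCode},
\begin{equation} \label{eqDecomp}
R_n(\nu) \leq n e^{-1/\lambda} + \frac{33}{4} \sqrt{Kn} + \sum_{k : \Delta_k > 8/a} \Delta_k \E N_k .
\end{equation}

Fix an arm in this sum and write $\Delta = \Delta_k$. Let $j_0 \geq 3$ be the least $j$ with $2^j \geq (8 + 32a/L)/\Delta$. The terms of $N_k$ with $j < j_0$ total at most $\tau_{j_0} \leq (16L + 64a)/\Delta$. For $j \geq j_0$ we have $2^{-j} \leq \Delta/8$ and $\eta_j \geq \ell_{j+1}/4 \geq 8a/\Delta$. The $j$-th indicator can then be nonzero only if packet $j$ is not correct or $\hat\mu_{k,\eta_j} > \mu_k + \Delta/4$. By \eqref{eqMinimaxCode} and Hoeffding's inequality, these terms have total expectation at most
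\[
\sum_{j \geq j_0} \ell_{j+1} \big( e^{-5j} + e^{-\ell_{j+1}\Delta^2/32} \big) \leq L + 2 \int_0^\infty e^{-x\Delta^2/32} \, dx = L + \frac{64}{\Delta^2} .
\]
Thus $\Delta \E N_k \leq 17L + 72a$, and \eqref{eqDecomp} becomes
\[
R_n(\nu) \leq n e^{-1/\lambda} + 81 \sqrt{Kn} + 17 K L .
\]
The upper bound follows by choosing $\lambda$, since $L \leq 65 + 65/\psi(\lambda)$, $K \leq \sqrt{Kn}$, and $R_n(\nu) \leq n$.

\paragraph{Lower bound.}
Fix a two-way policy and let $R = \sup_\nu R_n(\nu)$. By simulation and Proposition \ref{propKnown}(c), $R$ is at least an absolute constant times $\sqrt{Kn}$. We show that $\Psi(n,K) \leq 206 R$. Since $\Psi \leq n$, we may assume $R \leq n/96$.

Let $\nu$ have constant reward $1/3$ at arm $1$ and $0$ elsewhere. Some arm $k \geq 2$ has $\E T_k(n) \leq 3R/(K-1) \leq 6R/K$. Let $\nu'$ raise its reward to $2/3$, and use the coupling of Appendix \ref{appLower}. Set
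\[
\ell = \frac{96R}{K} \leq \frac{n}{2} , \qquad G = \{ T_k(n) \leq \ell \} , \qquad \delta = \frac{6R}{n} \leq \frac{1}{16} , \qquad \lambda = \frac{1}{\log(1/\delta)} \leq \frac12 .
\]
Markov's inequality gives $\P(G^c) \leq 1/16$. On $G$, the pulls cost at least $n/6$ under $\nu'$, so $\P'(G) \leq \delta$. If $\psi(\lambda) = \infty$, then $\Psi \leq n\delta = 6R$, so assume it is finite.

Let $\Gamma = \prod_{s \leq T_k(n) \wedge \floor{\ell}} e^{-Z_s}$. Each factor has conditional mean at most $1$, so $\E\Gamma \leq 1$. By \eqref{eqChange}, $\E[\Gamma 1(G)] \leq \delta$. Each variable $e^{\psi(\lambda) - \lambda Z_s}$ has conditional mean at least $1$, so the running product of these variables is a submartingale. As $\Gamma$ has at most $\ell$ factors, $\E\Gamma^\lambda \geq e^{-\ell\psi(\lambda)}$. H\"older's inequality now gives
\[
e^{-\ell\psi(\lambda)} \leq \big( \E[\Gamma 1(G)] \big)^\lambda + (\E\Gamma)^\lambda \, \P(G^c)^{1-\lambda} \leq \frac1e + \frac14 < e^{-0.48} .
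\]
Hence $K/\psi(\lambda) \leq 200R$. Since $n e^{-1/\lambda} = 6R$, the theorem is proved. \qed

\paragraph{Corollary \ref{corExamples}.}
For the Gaussian channel, $\psi(\lambda) = 2\gamma\lambda(1-\lambda)$. For the binary symmetric channel, concavity in $\lambda$ and Jensen's inequality give $2\lambda\psi(1/2) \leq \psi(\lambda) \leq \lambda D_1$. Here $\psi(1/2) = -\frac12\log(1-\gamma) \geq \gamma/2$, and $D_1 \leq 4\gamma$ when $\gamma \leq 1/4$. So for both channels, $\psi(\lambda) \geq \gamma\lambda$ always, and $\psi(\lambda) \leq 4\gamma\lambda$ when $\gamma \leq 1/4$.

Put $z = \gamma n/K$ and $x = 1/\lambda$. Then $\Psi$ is at most
\[
\frac{K}{\gamma} \min \Big\{ z , \ \inf_{x \geq 2} ( x + z e^{-x} ) \Big\} ,
\]
and it is at least a quarter of this when $\gamma \leq 1/4$. The infimum lies in $[2,3]$ for $z \leq e^2$ and equals $1 + \log z$ otherwise. The minimum is therefore within absolute factors of $\log(1+z)$. When $\gamma > 1/4$, no lower bound on $\Psi$ is needed, because $(K/\gamma)\log(1+z) \leq (K/\gamma)\sqrt{z} \leq 2\sqrt{Kn}$. \qed

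\section{Proofs of Propositions \ref{propKinf} and \ref{propCodes}} \label{appProps}

\paragraph{Proposition \ref{propKinf}.}
We have $g_{m,0} = 0$ and $g_{0,\theta} \leq 0$. For $m \leq m'$, we also have $0 \leq g_{m',\theta} - g_{m,\theta} \leq \log\frac{1-m}{1-m'}$. This proves the first claim. The second holds because $g_{m,\theta}$ is nonincreasing.

For the third, we use the argument behind universal portfolios \cite{cover}. Let $e_h$ be the $h$-th elementary symmetric polynomial in the variables $(1-X_{k,i})/(1-m)$, $i \leq s$. These variables are independent and nonnegative with mean at most $1$, so $\E e_h \leq \binom{s}{h}$. It remains to take expectations in
\[
e^{s\Kinf(\hat\nu_{k,s},m)} = \sup_{\theta} \sum_{h=0}^s e_h \theta^h (1-\theta)^{s-h} \leq \sum_{h=0}^s e_h \Big/ \binom{s}{h} . \tag*{\qed}
\]

\paragraph{Proposition \ref{propCodes}.}
Suppose the codewords have output densities $q_1,\ldots,q_M$. For $\Theta > 1$, the \emph{threshold decoder} returns $i$ if $q_i > \Theta q_{i'}$ for all $i' \neq i$, and erases if there is no such $i$. If $i'$ is sent, then
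\begin{equation} \label{eqWrong}
\P( \text{wrong} ) \leq \sum_{i \neq i'} \int q_{i'} 1( q_i > \Theta q_{i'} ) \leq M/\Theta .
\end{equation}
Fix $E' \in (E,D)$ and take $\Theta = e^{E'\ell}$. Then $M/\Theta \leq e^{-E\ell}/4$ for large $\ell$.

In the one-way case, choose a rational distribution $P$ with $\sum_{u,v} P(u)P(v)\KL(W_u\|W_v) > E'$. For a suitable integer $N$, form an $M \times N$ array in which each column $(u_1,\ldots,u_M)$ occurs exactly $N \prod_i P(u_i)$ times. Any two distinct rows then show $(u,v)$ in $N P(u)P(v)$ positions. Codeword $i$ repeats row $i$ a total of $\floor{\ell/N}$ times, and leftover uses are ignored. When $i$ is sent, $\log(q_i/q_{i'})$ is a sum of $\floor{\ell/N}$ i.i.d.\ terms with integrable negative part and mean greater than $NE'$ (possibly infinite). By the law of large numbers, the probability of correct decoding tends to $1$.

In the two-way case, the packet has three parts. The first is a one-way code of fixed length that is correct with probability at least $1-\epsilon/2$. It gives the leader a tentative decision, taken to be message $1$ after an erasure. The second part consists of $\ceil{\log_2 M}$ idle uses, by the end of which the follower knows the tentative decision. For the third part, fix $(u,v)$ attaining $D_1$. The follower repeats $u$ if the tentative decision is right and $v$ otherwise. The leader accepts the decision if the likelihood ratio of $u$ against $v$ on this part exceeds $\Theta$, and erases otherwise. As in \eqref{eqWrong}, a wrong decision is accepted with probability at most $1/\Theta$. The third part has length $\ell - O(1)$, so by the law of large numbers the erasure probability is at most $\epsilon/2 + o(1)$. \qed

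\section{Existing results}

\begin{prop} \label{propKnown}
\begin{enumerate}
\item[(a)] If $\xi$ is a distribution on $[0,1]$ with mean below $m < 1$, then $\Kinf(\xi,m)$ is positive and equals the infimum of $\KL(\xi\|\xi')$ over distributions $\xi'$ on $[0,1]$ with mean above $m$.
\item[(b)] With directly observed rewards, every consistent policy satisfies $\liminf_n \E T_k(n)/\log n \geq 1/\Kinf(\nu_k,\mu^*)$ for each suboptimal arm $k$.
\item[(c)] There is an absolute $c > 0$ such that, for $n \geq K \geq 2$, every policy with directly observed rewards has $R_n(\nu) \geq c\sqrt{Kn}$ on some Bernoulli instance.
\item[(d)] If $X_1,X_2,\ldots$ are i.i.d.\ in $[0,1]$ with mean $\mu$, then for all $a,z > 0$,
\[
\P \Big( \sum_{i \leq s} (\mu - X_i) \geq a + zs \text{ for some } s \Big) \leq e^{-8az} .
\]
\end{enumerate}
\end{prop}
\begin{proof}
For (a), see \cite{honda}; omitting $\theta = 1$ does not change the supremum, by concavity. For (b), see \cite{burnetas} or \cite[Theorem 16.2]{lattimore}. For (c), see the proof of \cite[Theorem 5.1]{auer}. Part (d) is Ville's inequality applied to $\exp( 8z \sum_{i \leq s} (\mu - X_i) - 8z^2 s )$, which is a supermartingale by Hoeffding's lemma.
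\end{proof}

\end{document}
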